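# PARTIAL INFLUENCE IN FAMILIES OF COMPETING MARKOVIAN REWARD PROCESSES: A COMPLEXITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

In Nash's extension of the multiarmed bandit problem, each project multiplies the rewards of all the others. We let a directed graph specify which projects influence which. Projects have finite state spaces, rational data, nonnegative rewards and positive influence, and the discount rate is any fixed rational in $(0,1)$. If each project influences all of the others or none, Nash indices solve the problem in polynomial time. For every other graph on $N$ vertices, $N$ sufficiently large, we prove unconditionally that exact solution of instances of length $s$ requires time $s^{\Omega(N)}$. Dynamic programming is then optimal up to a constant factor in the exponent. Adding one arc to Gittins' model, or deleting one from Nash's, gives an EXPTIME-complete problem. So does allowing Glazebrook's condition for stoppable bandit processes to fail in one state of one process.

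*Key words and phrases.* Computational complexity, Gittins index, influence, Nash index, stoppable bandit process.

## 1. Introduction.

In the bandit problem of Gittins (1979), $N$ Markovian projects compete for one resource. The project $j$ chosen at time $t$ earns $\alpha^tR_j\{X_j(t)\}$ and makes a transition, while the others stand still. The joint state space grows exponentially with $N$, but it need never be examined. An index can be computed for each project separately, and it is optimal to choose a project of largest index.

Nash (1980) showed that indices remain available when the reward is $\alpha^t[\prod_{i\ne j}Q_i\{X_i(t)\}]R_j\{X_j(t)\}$. Glazebrook (1993), who called the $Q_i$ *influence functions*, extended this result to projects with their own decision structure. Building on Whittle (1980), he proved that an index policy is optimal when every project has a dominating policy (Condition D). For stoppable bandit processes he reduced this requirement to an explicit Condition G′.

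This theory asks that influence be felt by *every* competitor, and that Condition D hold for *every* project. In research planning, however, progress on one route may well bear on some of the other routes and not on the rest. One might hope that a few exceptions could be accommodated, if not by indices, then by a computation which is exponential only in the number of exceptional projects. We show that not even one exception can be accommodated. For finite state spaces and rational data, our results are as follows:

1. We classify all patterns of influence, for each fixed discount rate. If each project influences all of the others or none, Nash's theorem applies. For any other pattern on sufficiently many projects, finding the optimal value or an optimal action requires time $s^{\Omega(N)}$ on inputs of length $s$. No unproved hypothesis is used. The bound holds even when the only influence is that of one unit-time job, whose completion multiplies the affected rewards by a prescribed $q\in(0,1)$, however close to 1. See Theorem 7.
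2. When $N$ and the discount rate are part of the input, the same families admit no fully polynomial approximation scheme unless P = PSPACE. See Theorem 8.
3. Both conclusions hold for stoppable bandit processes with constant influence when Condition G′ fails in just one state of one process. See Theorem 9.

Developments of Nash's model include the branching version of Crosbie and Glazebrook (2000) and the algorithms of Denardo, Feinberg and Rothblum (2013). For competing decision processes without influence, Brown and Smith (2013) give upper bounds on the value, and Chawla, Christou and Dang (2025) give constant-factor approximations in a related selection model.

The closest hardness results are these. Papadimitriou and Tsitsiklis (1999) proved that restless bandits are PSPACE-hard and that control of closed queueing networks is EXPTIME-complete. Fu, Li and Liu (2023) proved NP-hardness for Pandora's problem with nonobligatory inspection, an undiscounted relative of the stoppable model. Agnetis, Leus, Perneel and Salvadori (2025) proved NP-hardness when selection costs are added to a multiplicative sequencing model. Each of these problems departs from the indexable model in an unbounded number of components. Ours depart from it in one arc or one state.

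Our argument uses two jobs which together offer an irrevocable choice between a quick and a slow way of collecting a reward. The better way depends upon the optimal value $V$ of the remaining, ordinary, bandits. The jobs therefore act as an option on $V$, and the controller gains by steering $V$ before exercising it. In Section 2 we construct bandits whose value detects a prescribed list of joint states, and we solve the option problem. Section 3 embeds that problem in every graph not covered by Nash's theorem. Section 4 treats stoppable bandit processes.

## 2. Avoidance problems and Gittins values.

We begin with the control problem which our bandits will encode.

DEFINITION 1. An *avoidance problem* consists of:

1. $n$ Markov chains with disjoint finite state spaces $\Sigma_1,\dots,\Sigma_n$ and rational transition probabilities $\bar P$. Elements of $\prod_i\Sigma_i$ are called *configurations*.
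2. An initial configuration $x^0$.
3. A nonempty list of *faults*. A fault is a nonempty set of at most seven states, no two from the same chain. A configuration is *faulty* if it contains all the states of some fault.

At each move a controller selects one chain, which alone makes a transition. Write $\bar P_i$ for the expectation operator of a move of chain $i$. Let $F_0$ be the indicator of the faulty configurations and put

$$F_{t+1}=\max\{F_0,\ \min_i\bar P_iF_t\}.$$

Thus $F_t(x)$ is the least probability of meeting a fault within $t$ moves, and it is nondecreasing in $t$. Call $x$ *safe* if $F_t(x)=0$ for all $t$, and call a move safe if all its possible outcomes are safe. A configuration is safe precisely when it is not faulty and has a safe move.

By a *game machine* we mean a Turing machine with a read-only input $w$, $|w|\ge2$, and one binary work tape. At each step the controller supplies a bit, nature then supplies a bit, and the machine makes a deterministic transition which may depend on both. Every computation reaches an accepting or a rejecting state, after which nothing changes. Alternating machines which always halt are of this form. The next lemma is a routine simulation, in the spirit of those used for probabilistic planning by Littman (1997).

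LEMMA 1. *Fix a game machine. Given $w$, and $m$ such that the machine uses at most $m\lceil\log_2|w|\rceil$ work cells, we can construct an avoidance problem with $n=2m+3$ chains and the properties below. The time taken is polynomial in $m|w|$, with degree independent of the machine.*

(i) *$x^0$ is safe if and only if the controller can force acceptance.*

(ii) *There are distinct chains $i_0,i_1$ such that the safe moves at $x^0$ are exactly those $i_b$ for which acceptance can be forced with first bit $b$.*

(iii) *Suppose that the machine halts within $t\ge1$ steps and that, when nature tosses fair coins, it rejects with probability at least $1/2$ under every strategy. Then $F_{t_0}(x^0)\ge1/2$ for an explicit $t_0=O(tm|w|^3)$.*

PROOF. Divide the work tape into $m$ blocks. Register $W_j$ records the contents of block $j$ and, if the work head is there, the machine state and both head positions. It takes $O(|w|^3)$ values. Its next value is a function $\Psi_j$ of $W_{j-1},W_j,W_{j+1}$ and the two supplied bits, missing neighbours being omitted.

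Introduce further registers $W'_1,\dots,W'_m$ and bit registers $I,I'$. One machine step is carried out by the following loop. In each instruction the controller rewrites a register and must then pass a test.

1. Rewrite $I$. There is no test.
2. Rewrite $I'$. This instruction has two equally likely versions, which test $I'=0$ and $I'=1$, respectively.
3. For each $j$, rewrite $W'_j$ and test that $W'_j=\Psi_j(W_{j-1},W_j,W_{j+1},I,I')$.
4. For each $j$, rewrite $W_j$ and test that it equals $W'_j$ and does not show a rejecting state.

Each register becomes a deterministic cyclic chain. The cycle lists the register's values, with a separate spacer state between consecutive values, and ends with two states $\bot,\top$. One further chain, the *clock*, runs round the loop and spends four stages on each instruction. Its only random transition selects the version of instruction 2.

Faults consisting of a clock state and a register state impose the following rules. A register which is not being rewritten must show a value. The register being rewritten must avoid $\top$ in stage 1, lie in $\{\bot,\top\}$ in stage 2, avoid $\bot$ in stage 3 and show a value in stage 4. In addition, a stage 4 clock state forms a fault with each assignment of the tested registers which fails the test. A test involves at most six registers.

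Play without faults is now forced to proceed as follows. The other registers cannot move. The register being rewritten advances to $\bot$ in stage 1, to $\top$ in stage 2, and to a value of the controller's choice in stage 3. That value must pass the test. No register can complete a cycle within a stage, so each instruction takes $O(|w|^3)$ moves. Such play therefore simulates the machine, and it can continue for ever exactly when rejection is avoided.

Start with the $W_j$ describing the initial machine configuration, the clock in stage 3 of instruction 1, and $I$ at its first value 0. The remaining registers show arbitrary values. Moving the clock commits the controller to the bit 0, moving $I$ commits her to the bit 1, and any other move causes a fault. All three assertions follow. □

We now turn an arbitrary avoidance problem into $n$ ordinary bandits. Take rationals $\alpha,\theta,\delta\in(0,1)$ and write

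$$\iota=\frac{1-\alpha}{\alpha},\qquad \omega=\frac{\iota}{1-\theta},\qquad \rho=\theta(\delta+\omega),\qquad p=1-\delta-\rho,\qquad L=\frac6{1-\theta}.\tag{2.1}$$

Call $(\alpha,\theta,\delta)$ *admissible* if $\delta\le\omega$ and $p>0$. For every $\alpha$, the choice

$$\theta=\alpha/4,\qquad \delta=(1-\alpha)/4\tag{2.2}$$

is admissible, because then $\delta\le\iota\le\omega$ and $\delta+\rho\le\frac14+\frac1{16}+\frac13$. Admissibility is assumed from now on.

Each bandit will eventually settle at a random *prize*. To define the prizes, enumerate as $k=1,\dots,K$ all pairs $(f,\sigma)$, where $f$ is a fault and $\sigma\in\{-1,1\}^f$ has product $1$. For $k=(f,\sigma)$ and a state $\xi$ of any chain, put $\chi_k(\xi)=\sigma_\xi$ if $\xi\in f$, and $\chi_k(\xi)=0$ otherwise. Set

$$\gamma=\frac1{2nK},\qquad h_k=1-(K+1-k)\gamma,\qquad \eta=\frac{\gamma\omega}{2\omega+4},\qquad \kappa=\frac{\eta^7}{2K}.$$

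The prizes are given by $y_0=0$ and $y_k-y_{k-1}=1/(2Kh_k^n)$. Since $\frac12\le h_k^n\le1$, we have $\frac12\le y_K\le1$. Write $M_0=y_K-\frac12$. Define measures $\pi_\xi$ and $\nu_\xi$ of total mass 1 on $\{y_0,\dots,y_K\}$ by

$$\pi_\xi\{y_0,\dots,y_{k-1}\}=h_k\{1+\eta\chi_k(\xi)\},\qquad 1\le k\le K,\tag{2.3}$$

$$\nu_\xi=\pi_\xi+\frac{p\theta}{\rho}\Big\{\pi_\xi-\sum_{\xi'}\bar P(\xi,\xi')\pi_{\xi'}\Big\}.\tag{2.4}$$

LEMMA 2. (i) *The $\pi_\xi$ and $\nu_\xi$ are probability distributions.*

(ii) *If $x$ is a configuration and the $Y_i$ are independent with laws $\pi_{x_i}$, then*

$$E\max_iY_i=M_0-\phi(x),$$

*where $\phi(x)\ge\kappa$ if $x$ is faulty and $\phi(x)=0$ otherwise.*

PROOF. (i) With $\eta$ replaced by 0, (2.3) defines a distribution all of whose atoms are at least $\gamma$. Each atom of $\pi_\xi$ is within $2\eta$ of the corresponding atom of that distribution, and so is positive. Since $p\theta/\rho\le1/\omega$, each atom of $\nu_\xi$ is at least $\gamma-2\eta-4\eta/\omega=0$.

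(ii) From (2.3),

$$E\max_iY_i=\sum_k(y_k-y_{k-1})\Big[1-h_k^n\prod_i\{1+\eta\chi_k(x_i)\}\Big]=y_K-\frac1{2K}\sum_k\prod_i\{1+\eta\chi_k(x_i)\}.$$

Fix $f$, expand the product and sum over the sign vectors $\sigma$ with product 1. The sum of $\prod_{\xi\in S}\sigma_\xi$ is $2^{|f|-1}$ when $S$ is empty or equals $f$, and is zero for every other $S\subset f$. Hence the formula holds with

$$\phi(x)=\frac1{2K}\sum_{f\text{ contained in }x}2^{|f|-1}\eta^{|f|}.\qquad\square$$

Let $C>0$ be a rational, to be chosen later, and write $T=C+L$. Bandit $i$ has three kinds of state:

1. *Working* states $\xi\in\Sigma_i$, with reward $(1-\alpha)T$. With probability $p$ the bandit makes a transition of chain $i$. With probability $\delta$ it moves to a frozen copy $\xi^*$. With probability $\rho$ it moves to a prize drawn from $\nu_\xi$.
2. *Frozen* states $\xi^*$, with reward $(1-\alpha)T$. With probability $\rho'=\omega\theta^2/(1+\theta)<\rho$ the bandit moves to a prize drawn from $\pi_\xi$. Otherwise it stays at $\xi^*$.
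3. Absorbing *prize* states $y_k$, with reward $(1-\alpha)(C+y_k)$.

A bandit which is working or frozen is *active*. Write $P_i$ for the expectation operator of a play of bandit $i$. Configurations are identified with the joint states in which every bandit is working.

Attach measures to the states by setting $\mu_\xi=\theta\pi_\xi$, $\mu_{\xi^*}=\theta^2\pi_\xi$, and $\mu_y$ equal to the unit mass at $y$. For any joint state $x$, put

$$Z(x)=\int\big(L-\max_iu_i\big)\prod_i\mu_{x_i}(du_i).$$

LEMMA 3. *For each active bandit $i$, $\alpha P_iZ=Z$. The optimal value of the $n$ bandits, without influence, is $V=T-Z$, and $C\le V<T$.*

PROOF. Since $Z$ is linear in each $\mu_{x_i}$, the first claim reduces to two identities. For a frozen state we need $(1-\rho')\theta^2+\rho'=(1+\iota)\theta^2$, which holds because $\rho'(1-\theta^2)=\iota\theta^2$. For a working state, (2.4) and (2.1) give

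$$p\theta\sum_{\xi'}\bar P(\xi,\xi')\pi_{\xi'}+\delta\theta^2\pi_\xi+\rho\nu_\xi=(p\theta+\delta\theta^2+\rho)\pi_\xi=(1+\iota)\theta\pi_\xi .$$

As $1+\iota=1/\alpha$, the claim follows.

Consequently $(1-\alpha)T+\alpha P_iV=V$ for each active $i$. If a bandit is at prize $y$, then $Z\le L-y$, so $(1-\alpha)(C+y)+\alpha V\le V$. Equality holds for the best prize when no bandit is active. Thus $V$ solves the optimality equation. Finally, $0<Z\le L$. □

The expression for $V$ is an instance of the product formula of Whittle (1980). We next consider a stopping problem resembling a perpetual put option on $Z$. Write

$$z=Z/\theta^n,\qquad c=3\delta/\iota,\qquad g=c+(L-1-z)^+,$$

and note that $c\le L/2$. Let $U$ be the unique solution of

$$U=\max\Big\{g,\ \max_{i\text{ active}}\alpha P_iU\Big\}.\tag{2.5}$$

Put $\Delta=\delta(2+\theta M_0)/(\iota+\delta+\rho)$ and $u_0=c+\Delta$. Since $\delta<\iota+\delta+\rho<1/\alpha$, we have $2\alpha\delta\le\Delta\le3$.

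LEMMA 4. *Let $x$ be a configuration.*

(i) *For every $t\ge0$, $U(x)\le u_0-\alpha\delta\theta\kappa(\alpha p)^tF_t(x)$.*

(ii) *If $x$ is safe, then $U(x)=u_0>g(x)$, and $\alpha P_iU(x)=U(x)$ if and only if $i$ is a safe move.*

PROOF. Define the *level* $\ell$ of a joint state to be the number of frozen bandits minus the number at prizes. Then $z=\theta^\ell(L-M)$, where $M\in[0,1]$ is an expected largest prize. Since $\theta L=L-6$,

$$z\ge L-1\ \text{ if }\ell\le0,\qquad z\le L-6\ \text{ if }\ell\ge1,\qquad g=c+5+\theta M\ \text{ if }\ell=1.\tag{2.6}$$

We first show that $U=g$ whenever $\ell\ne0$. Let $J=g+3\cdot\mathbf 1\{\ell=0\}$. It suffices to prove that

$$P_iJ\le(1+\iota)J\qquad\text{for all active }i,\tag{2.7}$$

because iteration of (2.5) from $J$ then gives $g\le U\le J$.

CASE 1. $\ell\le0$. By (2.6), $J$ equals $c$ at negative levels, equals $c+3$ at level 0 and is at most $c+6$ at level 1. It can increase only when a bandit freezes. Hence $P_iJ-J\le3\delta=\iota c\le\iota J$.

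CASE 2. $\ell\ge1$. Write $J=c+L-1-z+b$, where

$$b=(z-L+1)^++3\cdot\mathbf 1\{\ell=0\}.$$

The function $b$ vanishes at positive levels. It is at most 4 at level 0, and at most $L/\theta-L+1\le7/\theta$ at level $-1$. Using Lemma 3, $\iota L=6\omega$ and $\iota\le\omega$, we obtain

$$P_iJ-(1+\iota)J=P_ib-\iota(c+L-1)\le P_ib-3\delta-5\omega .$$

A working bandit lowers the level, by one, with probability $\rho$. For such a bandit $P_ib\le4\rho\le4\delta+4\omega\le3\delta+5\omega$. A frozen bandit lowers the level, by two, with probability $\rho'$. For such a bandit $P_ib\le7\rho'/\theta\le7\omega/2$. This proves (2.7).

Now let $x$ be a configuration, so that $g(x)=c$. Freezing a bandit does not change its normalised prize law. From (2.6) and Lemma 2,

$$P_iU(x)=\rho c+\delta\{c+5+\theta M_0-\theta\phi(x)\}+p\bar P_iU(x).$$

The definition of $u_0$ is equivalent to $(1+\iota)u_0=\rho c+\delta(c+5+\theta M_0)+pu_0$. Writing $D=u_0-U$ on configurations and subtracting, we find

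$$u_0-\alpha P_iU=\alpha\delta\theta\phi+\alpha p\bar P_iD,\tag{2.8}$$

$$D=\min\Big\{\Delta,\ \alpha\delta\theta\phi+\alpha p\min_i\bar P_iD\Big\}.\tag{2.9}$$

The right side of (2.9) is a contraction. Iterating it from zero shows that $D\ge0$, and that $D$ vanishes on safe configurations.

Since $\alpha\delta\theta\kappa\le\Delta$, we have $D\ge\alpha\delta\theta\kappa$ on faulty configurations. Induction on $t$ in (2.9) now gives (i). In particular, $D$ vanishes only on safe configurations. Assertion (ii) follows from (2.8) and $\Delta>0$. □

## 3. Families of competing Markovian reward processes with partial influence.

Let $\Gamma$ be a directed graph without loops on $\{1,\dots,N\}$. A *family on* $\Gamma$ is a discounted Markov decision process with the following features:

1. Project $j$ is a finite Markov chain with a reward function $R_j\ge0$ and an influence function $Q_j>0$.
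2. At each time one project is chosen, and only that project changes state.
3. Choosing $j$ at time $t$ earns
$$\alpha^t\Big[\prod_{i:\,i\to j\text{ in }\Gamma}Q_i\{X_i(t)\}\Big]R_j\{X_j(t)\}.$$
4. An optimal policy maximises total expected reward.

The graph with no arcs gives Gittins' model and the complete graph gives Nash's.

An instance lists the data of each project as rationals in binary, together with an initial state. Its length is denoted by $s$. The problem VALUE asks whether the optimal value is at least a given rational. The problem ACTION asks for an optimal initial action. Running times refer to deterministic multitape Turing machines. There are at most $s^N$ joint states, so linear programming applied to the optimality equations solves both problems in time $s^{O(N)}$.

DEFINITION 2. A vertex of $\Gamma$ is *partial* if it has arcs to some, but not all, of the other vertices.

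The following restates known results.

THEOREM 5 [Nash (1980); Denardo, Feinberg and Rothblum (2013)]. *If $\Gamma$ has no partial vertex, a Nash index policy is optimal. VALUE and ACTION can be solved in time polynomial in $s$, with degree independent of $\Gamma$.*

To see that those results apply, replace $Q_i$ by 1 at each vertex with no outgoing arc. This gives Nash's model. Dividing its optimality equations by $\prod_iQ_i(x_i)$ gives bandits with nonnegative rewards $R_j/Q_j$ and nonnegative transition rates $\alpha P_j(\xi,\xi')Q_j(\xi')/Q_j(\xi)$. These rate matrices have spectral radius $\alpha<1$. For such data Denardo, Feinberg and Rothblum compute an optimal priority rule and its value by elementary row operations.

Our lower bounds for the remaining graphs use only a very mild form of influence. A *unit job* is a project which earns a reward when first chosen and then enters an absorbing state with reward zero.

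DEFINITION 3. Let $q\in(0,1)$. A family is *$q$-elementary* if:

(i) one project is a unit job whose influence is 1 before completion and $q$ afterwards;

(ii) all other influence functions are identically 1;

(iii) no transition of any project increases its reward function.

In such a family no state is influential in the sense of Glazebrook (1993), so negative Nash indices play no part in what follows.

LEMMA 6. *Take an avoidance problem with $n$ chains, an admissible triple $(\alpha,\theta,\delta)$, a rational $q\in(0,1)$ and a graph $\Gamma$ with a partial vertex and $N\ge2n+1$. Put*

$$C=\frac{2L}{\alpha(1-\alpha)(1-q)}.$$

*In polynomial time we can construct a $q$-elementary family on $\Gamma$, an initial state, and rationals $a\ge\alpha(1-\alpha)\theta^n$ and $v\in(0,2C]$, such that the optimal value is*

$$v-a\{u_0-U(x^0)\}.\tag{3.1}$$

*The value is therefore at least $v$ if and only if $x^0$ is safe. In that event the optimal initial actions are exactly the safe moves.*

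PROOF. We use the $n$ bandits of Section 2 and two unit jobs, numbered 1 and 2. A partial vertex divides the other vertices into its out-neighbours and the rest. Both classes are nonempty, and one has at least $n$ members. We can therefore place the projects in one of two ways.

*Placement A.* Job 1 occupies the partial vertex. It influences job 2 and none of the bandits. Put $\beta=\alpha^2$.

*Placement B.* Job 2 occupies the partial vertex. It influences all of the bandits but not job 1. Put $\beta=\alpha^2q$.

The job at the partial vertex has the influence function of Definition 3(i), and all other influence functions are 1. Unused vertices carry one-state projects with reward zero. Set $a=(\alpha-\beta)\theta^n$, and give the jobs the rewards

$$r_1=(1-\alpha)T+a(c+L-1),\qquad r_2=(1-\beta)T+ac-\alpha r_1.\tag{3.2}$$

Then $r_2=(1-\alpha+\alpha^2-\beta)C+r_0$, where

$$r_0=(1-\alpha+\alpha^2-\beta)L+(1-\alpha)ac-\alpha a(L-1),\qquad |r_0|\le2L .$$

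The choice of $C$ gives $r_2>0$, together with

$$qr_2\le(1-\alpha)C\ \text{ in A},\qquad r_2\le(1-\alpha q)C\ \text{ in B}.\tag{3.3}$$

We solve the optimality equations by working backwards. Let $\lambda=1$ in A and $\lambda=q$ in B, so that $\beta=\alpha^2\lambda$. When both jobs are complete, the value is $\lambda V$ by Lemma 3.

Suppose that only job 1 is complete. Choosing job 2 yields $qr_2+\alpha V$ in A and $r_2+\alpha qV$ in B. By (3.3) and $V\ge C$, this is at most $V$. Hence the value is $V$.

Suppose that only job 2 is complete. Choosing job 1 yields $r_1+\alpha\lambda V$. Any other project has a reward $\lambda R$ with $0\le R\le(1-\alpha)T\le r_1$, and its operator $P$ satisfies $\alpha PV\le V-R$. Therefore

$$\lambda R+\alpha(r_1+\alpha\lambda PV)\le(1-\alpha)\lambda R+\alpha r_1+\alpha\lambda V\le r_1+\alpha\lambda V .$$

Hence the value is $r_1+\alpha\lambda V$.

When neither job is complete, we claim that the value is

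$$\mathscr V=T-\beta Z+aU.\tag{3.4}$$

By (3.2), choosing job 1 or job 2 yields, respectively,

$$r_1+\alpha V=T-\beta Z+a(c+L-1-z),$$

$$r_2+\alpha r_1+\beta V=T-\beta Z+ac .$$

The larger of these is $T-\beta Z+ag$. By Lemma 3, choosing an active bandit $i$ yields

$$(1-\alpha)T+\alpha P_i\mathscr V=T-\beta Z+a\,\alpha P_iU .$$

Every other choice leaves the state unchanged and earns at most $(1-\alpha)V$. Since $V<\mathscr V$, it yields strictly less than $\mathscr V$. Equation (2.5) now shows that (3.4) solves the optimality equation.

Start at $x^0$ with neither job complete, and put $v=T-\beta Z(x^0)+au_0$. Then (3.1) holds, and $0<v\le C+L+c+3\le2C$. The last two assertions follow from Lemma 4. Every number used is given by an explicit rational expression and has polynomial length. □

We need two standard facts from complexity theory.

First, alternating polynomial space equals EXPTIME [Chandra, Kozen and Stockmeyer (1981)]. The same simulation decides any language of deterministic time $O(|w|^r)$, $r$ a positive integer, by a game machine with at most $C_1r\lceil\log_2|w|\rceil$ work cells. Here $C_1$ is an absolute integer constant, because only two counters indexing the computation table of a one-tape machine are stored on the tape.

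Second, for every integer $r\ge2$, some language is decidable in time $O(|w|^r)$ but not in time $O(|w|^{r-1})$ [Hennie and Stearns (1966)]. The use of such hierarchy theorems for games with a fixed number of components follows Adachi, Iwata and Kasai (1984).

By a *partial sequence* we mean graphs $\Gamma_N$ on $N\ge3$ vertices, constructible in time polynomial in $N$, each of which has a partial vertex.

THEOREM 7. *There are absolute constants $c_0>0$ and $N_0$ such that the following hold for all fixed rationals $\alpha,q\in(0,1)$, even when only $q$-elementary families are allowed.*

(i) *If a fixed graph $\Gamma$ has $N\ge N_0$ vertices, one of them partial, then neither VALUE nor ACTION for families on $\Gamma$ can be solved in time $O(s^{c_0N})$.*

(ii) *For families on the graphs of any partial sequence, VALUE is EXPTIME-complete and ACTION is EXPTIME-hard, under polynomial-time reductions.*

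PROOF. Use the parameters (2.2). Suppose that a language and its complement are decided by game machines using at most $m\lceil\log_2|w|\rceil$ work cells. Lemmas 1(i) and 6 reduce membership to VALUE on any graph with a partial vertex and at least $4m+7$ vertices.

For ACTION, take the machine which reads the controller's first bit as a claim that $w$ is, or is not, in the language. It then runs the machine which verifies that claim. Acceptance can be forced with exactly one first bit. By Lemmas 1(ii) and 6, the optimal initial action is unique and reveals whether $w$ is in the language.

For a language in EXPTIME, $m$ is polynomial in $|w|$. This gives the hardness assertions in (ii). Membership of VALUE in EXPTIME follows from the bound $s^{O(N)}$.

For (i), put $r=\lfloor(N-7)/(4C_1)\rfloor$ and $m=C_1r$. Choose a language decidable in time $O(|w|^r)$ but not in time $O(|w|^{r-1})$. Both reductions to $\Gamma$ run in time $O(|w|^{C_2})$, where the exponent $C_2\ge1$ is absolute. Once $r-1\ge C_2$, an algorithm for either problem with running time $O(s^{(r-1)/C_2})$ would decide the language in time $O(|w|^{r-1})$, a contradiction. For all large $N$ we have $(r-1)/C_2\ge N/(8C_1C_2)$, which proves (i). □

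With $\alpha$ fixed, the differences in value which these reductions detect can be extremely small. When $\alpha$ may approach 1, hardness already appears at inverse polynomial accuracy.

We use the theorem of Shamir (1992) in the following form. Every language in PSPACE has a polynomial-time game machine such that acceptance can be forced for members, while nonmembers are rejected with probability at least $1/2$ under every strategy when nature tosses fair coins. Condon, Feigenbaum, Lund and Shor (1997) used proof systems of this kind to rule out approximations for other stochastic problems.

THEOREM 8. *Fix a rational $q\in(0,1)$ and a partial sequence, and let $\alpha$ be part of the input. Unless* P = PSPACE, *no algorithm approximates the optimal value of $q$-elementary families on these graphs to relative error $\varepsilon$ in time polynomial in $s$ and $1/\varepsilon$.*

PROOF. Apply Lemma 1 to Shamir's machine. We obtain an avoidance problem and a polynomially bounded $t_0\ge1$ such that $x^0$ is safe for members and $F_{t_0}(x^0)\ge1/2$ for nonmembers. Choose

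$$\theta=1-\frac1{2n},\qquad \delta=\frac1{8t_0},\qquad \alpha=\frac1{1+\delta(1-\theta)} .$$

Then $\omega=\delta$ and $\rho\le2\delta$, so the triple is admissible. Also $\theta^n\ge1/2$ and $(\alpha p)^{t_0}\ge(1-4\delta)^{t_0}\ge1/2$.

By Lemmas 4 and 6, the value is $v$ for members and at most $v-a\alpha\delta\theta\kappa/4$ for nonmembers. Both $v$ and $1/(a\alpha\delta\theta\kappa)$ are bounded by polynomials in $|w|$. An inverse polynomial relative error therefore separates the two cases. □

EXAMPLES. The graphs with a single arc form a partial sequence. The hard instances are then ordinary Gittins families, except that one unit job pays $qr_2$ rather than $r_2$ if another has preceded it. The complete graphs with one arc deleted also form a partial sequence. There the hard instances are Nash families, except that one unit job is exempt from the influence of another.

Suppose next that influence is mutual, so that $\Gamma$ is symmetric. If $\Gamma$ has an arc and no partial vertex, then some vertex is joined to all the others. Every vertex then has an outgoing arc, and so $\Gamma$ is complete. Among symmetric graphs with $N\ge N_0$, those of Gittins and Nash are therefore the only ones to escape Theorem 7(i).

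## 4. Families of stoppable bandit processes.

We return to Glazebrook's model, with influence felt by all competitors, and relax Condition D instead. All influence functions in this section equal 1.

A stoppable bandit process has two actions in each state $\xi$. *Continuing* earns $R(\xi)$ and causes a transition. *Stopping* earns $(1-\alpha)\mu(\xi)>0$ and leaves the state unchanged. The *investment set* consists of the states in which stopping is uniquely optimal for the process on its own.

With influence equal to 1, Condition G′ requires that the index of each state $\xi$ in the investment set equal $\mu(\xi)$. Here the index is the least retirement reward for which immediate retirement is optimal. Glazebrook (1993, Theorem 8 and Corollary 9) showed that G′ is equivalent to D, and that an index policy is optimal when every process satisfies it.

THEOREM 9. *Consider families of $N$ finite stoppable bandit processes with rational data and influence identically 1, in which the requirement of Condition* G′ *fails in exactly one state of one two-state process.*

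(i) *For each fixed rational $\alpha\in(0,1)$, VALUE is EXPTIME-complete and ACTION is EXPTIME-hard. For each fixed, sufficiently large $N$, neither can be solved in time $O(s^{c_0N})$, where $c_0>0$ is an absolute constant.*

(ii) *If $N$ and $\alpha$ are part of the input, the optimal value has no fully polynomial approximation scheme unless* P = PSPACE.

PROOF. Take the bandits of Section 2 with $C=2L$, and add one-state processes with $R=0$ if more are needed. Give all of these $\mu\equiv C/2$. Put $\beta=0$ and $a=\alpha\theta^n$, and define $r_1$ by (3.2). The exceptional process is a unit job with reward $r_1$. It has $\mu=T+ac$ before completion and $\mu=C/2$ afterwards.

The bandits earn at least $(1-\alpha)C$ whenever they are continued, so their investment sets are empty. The one-state processes and the completed job have index $C/2=\mu$. The initial state of the job lies in its investment set, since

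$$T+ac-(r_1+\alpha C/2)=\alpha(T-C/2)-a(L-1)>0 .$$

Its index is at least $r_1/(1-\alpha)>T+ac$. Thus G′ fails there and nowhere else.

A stopping action with $\mu=C/2$ earns less than $(1-\alpha)V$ and changes nothing. After completion of the job, the value is therefore $V$.

Before completion, we claim that the value is $\mathscr V=T+aU$. Continuing the job yields $T+a(c+L-1-z)$. Continuing an active bandit $i$ yields $T+a\,\alpha P_iU$. Stopping the job yields $(1-\alpha)(T+ac)+\alpha\mathscr V$, which is at most $\mathscr V$, with equality exactly when $U=c$. All other actions yield strictly less than $\mathscr V$. By (2.5), $\mathscr V$ solves the optimality equation.

The conclusions of Lemma 6 about the value and the optimal actions therefore hold with $v=T+au_0$. The proofs of Theorems 7 and 8 now apply unchanged. □

These results concern exact or highly accurate solution. They do not exclude good constant-factor performance by index heuristics. We have not determined whether families with one exceptional arc or state can be solved to each fixed relative accuracy in polynomial time.

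## REFERENCES

ADACHI, A., IWATA, S. and KASAI, T. (1984). Some combinatorial game problems require $\Omega(n^k)$ time. *J. ACM* **31** 361–376.

AGNETIS, A., LEUS, R., PERNEEL, E. and SALVADORI, I. (2025). The unreliable job selection and sequencing problem. arXiv:2511.17105.

BROWN, D. B. and SMITH, J. E. (2013). Optimal sequential exploration: Bandits, clairvoyants, and wildcats. *Oper. Res.* **61** 644–665.

CHANDRA, A. K., KOZEN, D. C. and STOCKMEYER, L. J. (1981). Alternation. *J. ACM* **28** 114–133.

CHAWLA, S., CHRISTOU, D. and DANG, T. (2025). Commitment gap via correlation gap. arXiv:2508.20246.

CONDON, A., FEIGENBAUM, J., LUND, C. and SHOR, P. (1997). Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.* **26** 369–400.

CROSBIE, J. H. and GLAZEBROOK, K. D. (2000). Index policies and a novel performance space structure for a class of generalised branching bandit problems. *Math. Oper. Res.* **25** 281–297.

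DENARDO, E. V., FEINBERG, E. A. and ROTHBLUM, U. G. (2013). The multi-armed bandit, with constraints. *Ann. Oper. Res.* **208** 37–62.

FU, H., LI, J. and LIU, D. (2023). Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. In *Proc. 55th ACM Symposium on Theory of Computing*.

GITTINS, J. C. (1979). Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. Ser. B* **41** 148–177.

GLAZEBROOK, K. D. (1993). Indices for families of competing Markov decision processes with influence. *Ann. Appl. Probab.* **3** 1013–1032.

HENNIE, F. C. and STEARNS, R. E. (1966). Two-tape simulation of multitape Turing machines. *J. ACM* **13** 533–546.

LITTMAN, M. L. (1997). Probabilistic propositional planning: Representations and complexity. In *Proc. 14th National Conference on Artificial Intelligence* 748–754.

NASH, P. (1980). A generalised bandit problem. *J. Roy. Statist. Soc. Ser. B* **42** 165–169.

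PAPADIMITRIOU, C. H. and TSITSIKLIS, J. N. (1999). The complexity of optimal queuing network control. *Math. Oper. Res.* **24** 293–305.

SHAMIR, A. (1992). IP = PSPACE. *J. ACM* **39** 869–877.

WHITTLE, P. (1980). Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. Ser. B* **42** 143–149.
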